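# How far can correlations diversify "fat tails"? The exceptional Weibull exponent c = 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers long-only portfolios of $N$ assets whose returns have symmetric modified Weibull distributions with a common exponent $c<2$ and are coupled by a Gaussian copula. We ask how large the ratio of the volatility to the scale of the extreme tail can be when both the weights and the correlation matrix are free. For independent assets it is at most of order $\sqrt N$. We prove that its supremum is of order $N^{1/c}$ for $1\le c<2$, and equals $3N+O(1)$ for $c=2/3$. For every other exponent $c<1$, we construct portfolios whose ratio is at least of order $N^{1+\delta}$, with $\delta=\delta(c)>0$. Thus $c=2/3$ is the only stretched exponential case in which this ratio is linearly bounded in $N$. When $2/c\ge5$ is an odd integer and the assets have unit scale, we also show that the smallest tail scale at volatility $\sigma$ is of order $\sigma^2/N$, for large $N$ and for $\sigma$ between $1/\ln N$ and a constant.

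## 1 Introduction

A portfolio of fat-tailed assets carries two kinds of risk. Its ordinary fluctuations are measured by the volatility $\sigma$, and its extreme losses by the scale $\chi$ on which its tail decays. For Gaussian returns the two are proportional. For fat tails, diversification can reduce $\chi$ much faster than $\sigma$, and one would like to know how much faster.

Sornette, Simonetti and Andersen [1999] introduced a model in which this question is precise. Each return is a signed power, of order $q=2/c$, of a Gaussian variable, and the dependence is described by the correlation matrix $V$ of these variables. For independent assets with $c<1$ they found the tail scale, and the weights that minimize it along with the normalized cumulants. The resulting ratio $\sigma/\chi$ is of order $\sqrt N$. They treated correlated assets by Feynman diagrams for odd $q$, with special attention to $c=2/3$. On pairs of currencies, they found that correlations had little effect on the kurtosis.

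Later work concerns a given matrix $V$. Malevergne and Sornette [2003] obtained the tail scale for independent and for comonotonic assets, and proposed a formula for the Gaussian copula when $c>1$. Hashorva, Korshunov and Piterbarg [2013] derived precise tail expansions for smooth homogeneous functions of a Gaussian vector, where the tail scale is the maximum of the function on the unit sphere. We know of no earlier determination of the optimum over $V$.

For odd $q$, this maximum is the spectral norm of a symmetric tensor of rank at most $N$. Extremal ratios of Euclidean to spectral norms have mostly been studied as functions of the dimension [Li et al., 2018]. Eisenmann and Uschmajew [2021] raised the question of their dependence on the rank, and settled rank two for the Frobenius norm. Our problem is a Gaussian counterpart of theirs, for large rank and real $q$. A bound through the dimension alone gives $\sigma/\chi=O(N^{1/c})$.

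We show that, for a common exponent $c<2$ and unrestricted $V$, the best ratio is $O(N)$ **if and only if $c\ge1$ or $c=2/3$**. The main work is to break the linear bound on both sides of $c=2/3$. The idea is to place many nearly orthogonal sources of risk in a space of much smaller dimension. Their extreme moves are then cancelled by a random hedge which contributes little to the volatility. The number of assets needed for this hedge is governed by the dimension, and not by the number of sources.

Section 2 defines the model. Section 3 establishes the classification, one range of exponents at a time. Section 4 minimizes the tail scale at a prescribed volatility, and Section 5 concludes. The longer derivations are in the appendices.

## 2 Small and large risks of a Weibull portfolio

### 2.1 Formulation

Fix $q=2/c>1$ and put $\phi(t)={\rm sign}(t)|t|^q$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$. A long-only portfolio of $N$ assets of unit scale has return

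$$S=\sum_{i=1}^N w_i\,\phi(Y_i),\qquad w_i\ge0,\qquad \sum_i w_i=1, \tag{1}$$

where $Y$ is a centered Gaussian vector with unit variances and correlation matrix $V$. We can write $Y_i=\langle v_i,Z\rangle$, with unit vectors $v_i$ and a standard Gaussian vector $Z$.

Let ${\cal F}_N$ be the class of functions

$$f(z)=\sum_{i=1}^N a_i\,\phi(\langle v_i,z\rangle)$$

on a Euclidean space, with arbitrary real $a_i$ and arbitrary vectors $v_i$. Define

$$\sigma(f)=\big({\rm E}f(Z)^2\big)^{1/2},\qquad \chi(f)=\max_{|z|\le1}|f(z)|,\qquad D_q(N)=\sup_{0\ne f\in{\cal F}_N}\frac{\sigma(f)}{\chi(f)} .$$

The number $\chi$ is the tail scale, in units where a single asset has scale 1. Indeed, $f$ is odd and $f(Z)=|Z|^qf(Z/|Z|)$, with independent factors. Hence

$$\ln{\rm P}\big(f(Z)<-x\big)\sim-\tfrac12\,(x/\chi)^c\qquad(x\to\infty).$$

Three observations will be used throughout.

1. *Normalization.* Put $L=\sum_i|a_i||v_i|^q$. Since $\phi$ is odd and homogeneous, $f(Z)/L$ has the form (1). So $D_q(N)$ is the best ratio among long-only portfolios. It is nondecreasing in $N$.
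2. *Limits.* On a fixed space, $\sigma$ and $\chi$ are continuous under uniform convergence on the unit ball. We may therefore use nonzero uniform limits of elements of ${\cal F}_N$ as examples. For the same reason, requiring $V$ to be invertible does not change $D_q(N)$.
3. *Dimension.* Only the span of the $v_i$ matters, so we may take $Z\in\mathbb R^N$. Since $|f(Z)|\le\chi|Z|^q$,

$$D_q(N)\le\big({\rm E}|Z|^{2q}\big)^{1/2}\lesssim N^{q/2}. \tag{2}$$

### 2.2 The case of independent assets

If $V=I$, then $\sigma=({\rm E}|Y_1|^{2q})^{1/2}\|w\|_2$. Hölder's inequality gives $\chi=\|w\|_{2/(2-q)}$ for $q<2$, while $\chi=\|w\|_\infty$ for $q\ge2$. Equal weights are optimal and give

$$\sigma/\chi\asymp N^{(q-1)/2}\quad(1<q\le2),\qquad \sigma/\chi\asymp N^{1/2}\quad(q\ge2). \tag{3}$$

## 3 The general case of an arbitrary correlation matrix

### 3.1 The case $1\le c<2$

Take a common factor $s$ and specific factors $t_1,\dots,t_n$. For any $q>1$, set

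$$f_n(s,t)=\sum_{i=1}^n\big[\phi(s+t_i)+\phi(s-t_i)-2\phi(s)\big]\in{\cal F}_{2n+1}.$$

For Gaussian arguments, integration by parts gives

$$\sigma(f_n)\ge{\rm E}[sf_n]=2nq\,(2^{(q-1)/2}-1)\,{\rm E}|s|^{q-1}.$$

The $i$-th bracket equals $\int_0^{|t_i|}[\phi'(s+u)-\phi'(s-u)]\,du$. On bounded sets, $\phi'$ is Hölder continuous of order $\min(q-1,1)$. On the unit ball, the bracket therefore has modulus $\lesssim|t_i|^{\min(q,2)}$. Summing over $i$, we obtain

$$L\lesssim n,\qquad \sigma(f_n)\gtrsim n,\qquad \chi(f_n)\lesssim n^{\max(1-q/2,\,0)}. \tag{4}$$

This already improves on (3) by a factor of order $\sqrt N$, for every $q>1$. For $q\le2$ the order cannot be improved further.

**Theorem 1.** *For $1<q\le2$ and $N\ge3$,*

$$N^{q/2}\lesssim D_q(N)\le(N+1)^{q/2}.$$

*Proof.* The lower bound is (4). The upper bound follows from (2), Jensen's inequality and ${\rm E}|Z|^4=N(N+2)$. ∎

### 3.2 The case $c=2/3$

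**Theorem 2.** *For $N\ge3$,*

$$3(N-2)\le D_3(N)\le3(N+1).$$

*Proof.* A symmetric multilinear form on a Euclidean space attains its norm at equal arguments [Kellogg, 1928; Banach, 1938]. For a cubic form this gives $|\nabla f(z)|\le3\chi|z|^2$. Since ${\rm E}f(Z)=0$, the Gaussian Poincaré inequality yields

$$\sigma^2\le{\rm E}|\nabla f(Z)|^2\le9\chi^2N(N+2).$$

Conversely, let $t$ range over the hyperplane $\sum_it_i=0$ of $\mathbb R^{N-1}$, which has dimension $n=N-2$. As $\epsilon\to0$,

$$\epsilon^{-2}\sum_{i=1}^{N-1}\big[(s+\epsilon t_i)^3-s^3\big]-s^3\;\longrightarrow\;3s|t|^2-s^3 .$$

The left side belongs to ${\cal F}_N$. On the unit sphere the limit equals $3s-4s^3$, so $\chi=1$. Its variance is $9n(n+2)-18n+15=9n^2+15$. ∎

The ingredients of this proof are classical. Tkachev [2026] uses Kellogg's inequality in a similar way for harmonic cubics, and the limiting cubic appears there too. The approximation by $N$ cubes is of the type used by Coppersmith and Winograd [1990].

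### 3.3 The case $1/2\le c<1$, $c\ne2/3$

The best ratio is linear at $q=2$ and at $q=3$. One might expect it to be linear in between, but it is not.

**Theorem 3.** *If $2<q\le4$ and $q\ne3$, then $D_q(N)\gtrsim N^{1+(q-2)/560}$.*

We have not optimized the constant 560. By (2), it cannot be replaced by a number smaller than 2.

#### 3.3.1 A position that saturates

Put

$$h(x)=\sum_{j=0}^5(-1)^j\binom5j\phi(x+5-2j),\qquad \psi(t)=2h(2t)-8h(t)+6h(0).$$

The function $h$ is even, continuously differentiable, and analytic on $(-1,1)$. It is a fifth difference of $\phi$, so $h(x)=O(|x|^{q-5})$ and $h'(x)=O(|x|^{q-6})$ at infinity. The Taylor coefficients of $\psi$ at 0 vanish below order four. Therefore

$$|\psi(t)|\lesssim\min(t^4,1),\qquad |\psi'(t)|\lesssim\min(|t|^3,1), \tag{5}$$

and

$$\psi_\infty:=\lim_{|t|\to\infty}\psi(t)=12\,(5^q-5\cdot3^q+10). \tag{6}$$

The right side of (6) vanishes at $q=1$ and $q=3$. Its derivative in $q$ has only one zero, so it vanishes nowhere else. This is where we use $q\ne3$.

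Define $g(s,t)=\phi(s)\psi(t/s)$ for $s\neq0$, and $g(0,t)=0$. Because $\phi(xy)=\phi(x)\phi(y)$, we have

$$\phi(s)h(t/s)=\sum_{j=0}^5(-1)^j\binom5j\phi\big(t+(5-2j)s\big).$$

Thus $g\in{\cal F}_{13}$. It is a position in 13 assets whose exposure to $t$ is bounded when $s$ is fixed.

#### 3.3.2 Construction of the hedged portfolio

The following statement is proved in Appendices A, B and C.

**Proposition.** *Let $2<q\le4$ and $r=1+\lceil15+24/(q-2)\rceil$. Let $p\ge2$ be a power of 2, and put $d=p^{r-1}$. There are an integer $M\in[d^2,2d^2]$ and vectors $u_1,\dots,u_M,b_1,\dots,b_M$, with $|u_a|^2=1-1/d$, such that*

$$H(y)=\sum_{a=1}^M\psi(\langle u_a,y\rangle)-\frac dM\sum_{k=1}^M\psi(\langle b_k,y\rangle) \tag{7}$$

*satisfies $|H(y)|\lesssim p^{-1/5}(1+|y|^2)^{q/2}$ for all $y$.*

The second term of (7) is the hedge. It is always $O(d)$, which is much smaller than $M$. Nevertheless it cancels the first term, up to a small error, on the whole unit ball.

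*Proof of Theorem 3.* Take

$$f(s,y)=\sum_{a}g(s,\langle u_a,y\rangle)-\frac dM\sum_kg(s,\langle b_k,y\rangle)=\phi(s)H(y/s).$$

Then $f\in{\cal F}_{26M}$, and the Proposition gives $\chi(f)\lesssim p^{-1/5}$.

Now let $s$ and $y$ be independent and standard Gaussian. Each $\langle u_a,y\rangle$ has variance in $[1/2,1]$. By (5) and (6), there is $s_0=s_0(q)>0$ such that, for $0<s\le s_0$, the mean over $y$ of each $\psi(\langle u_a,y\rangle/s)$ is within $|\psi_\infty|/2$ of $\psi_\infty$. For such $s$,

$$\big|{\rm E}[f\mid s]\big|\ge s^q\big(M|\psi_\infty|/2-d\,\|\psi\|_\infty\big).$$

Hence $\sigma(f)\gtrsim d^2$ for large $p$, and

$$D_q(52d^2)\gtrsim d^2p^{1/5}=(d^2)^{1+1/(10(r-1))}.$$

Since $q-2\le2$, we have $r-1\le16+24/(q-2)\le56/(q-2)$. Doubling $p$ multiplies $d^2$ by a constant, so monotonicity in $N$ gives the bound for all $N$. ∎

### 3.4 The case $c<1/2$

For odd $q$ every portfolio is a polynomial, so no nonconstant exposure can saturate. A different construction covers all $q>4$, odd or not.

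**Theorem 4.** *If $q>4$, then $D_q(N)\gtrsim N^{\ln40/\ln32}\ge N^{1.064}$.*

*Proof.* Appendix D constructs, for each $k\ge1$, a quartic form $P_k$ which is a limit of linear combinations of $32^k$ fourth powers of linear forms, and which satisfies

$$\max_{|x|\le1}|P_k(x)|\le(3/2)^k,\qquad {\rm E}P_k(Z)=3\cdot60^k. \tag{8}$$

For $q>4$ the function $\phi$ is of class $C^4$. Therefore, uniformly on bounded sets,

$$\epsilon^{-4}\sum_{j=0}^4(-1)^j\binom4j\phi(s+j\epsilon t)\longrightarrow\phi^{(4)}(s)\,t^4 .$$

So $f(s,x)=\phi^{(4)}(s)P_k(x)$ is a limit of elements of ${\cal F}_{5\cdot32^k}$. By (8), $\chi(f)\lesssim(3/2)^k$ and $\sigma(f)\gtrsim60^k$. Thus $D_q(5\cdot32^k)\gtrsim40^k$, and monotonicity in $N$ concludes. ∎

## 4 Minimization of the large risks at fixed variance

The ratio $\sigma/\chi$ ignores the normalization $\sum_iw_i=1$. A heavily hedged portfolio may have a large ratio and yet a very small volatility per unit of capital. We therefore define $\chi_q(N,\sigma)$ as the infimum of the tail scale over portfolios (1) with volatility $\sigma$, the matrix $V$ still being free.

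### 4.1 A lower bound for odd $q$

Let $q\ge3$ be odd, let $S=f(Z)$ be a portfolio (1), and put $\Theta_j=\sum_{i,k}w_iw_kV_{ik}^j$. By Wick's formula, $\sigma^2$ is a positive combination of $\Theta_1,\Theta_3,\dots,\Theta_q$ whose coefficients sum to $(2q-1)!!$. These are the two-vertex diagrams of Sornette et al. [1999]. The last one is controlled by the tail scale:

$$\Theta_q=\sum_iw_if(v_i)\le\chi .$$

Write $\circ$ for the entrywise product. Vybíral [2019, Corollary 2] proved that $B\circ B-N^{-1}{\bf 1}{\bf 1}'$ is positive semidefinite for every $N\times N$ correlation matrix $B$. For odd $j<q$, apply this to $B=V^{\circ(q-j)/2}$ and multiply entrywise by $V^{\circ j}$. Schur's product theorem gives $\Theta_j\le N\Theta_q$. Hence

$$\chi\ge\frac{\sigma^2}{(2q-1)!!\;N}. \tag{9}$$

### 4.2 The efficient frontier

For $q=3$ and small $\sigma$, Theorem 2 is stronger than (9). From $q=5$ on, the square in (9) is the correct power.

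**Theorem 5.** *For each $q$ listed below there are $\sigma_0>0$ and $N_0$ such that, for $N\ge N_0$ and $0<\sigma\le\sigma_0$,*

$$\chi_q(N,\sigma)\asymp\begin{cases}\sigma\,N^{-q/2}&\text{if }1<q\le2,\\ \sigma/N&\text{if }q=3,\\ \sigma^2/N&\text{if }q\ge5\text{ is odd and }\sigma\ge1/\ln N.\end{cases}$$

*Proof.* The lower bounds are Theorem 1, Theorem 2 and (9).

For the upper bounds, note that equal holdings of $\phi(Y_1)$ and $\phi(-Y_1)$ have zero return. With two more assets, any $f$ can thus be diluted to a portfolio (1) of any volatility up to $\sigma(f)/L$, without changing $\sigma/\chi$. The first two cases follow from (4).

For the third case, Appendix E constructs, for each $k\ge1$ with $16^k\le\sqrt N$, a function $f\in{\cal F}_{N-2}$ such that

$$L\lesssim kN,\qquad \sigma(f)\gtrsim N,\qquad \chi(f)\le1/k. \tag{10}$$

So there is $\sigma_0\le1/8$, depending only on $q$, such that every volatility $\sigma\le\sigma_0/k$ is attained with $\chi\lesssim\sigma/(kN)$. Choose $k=\lfloor\sigma_0/\sigma\rfloor$. This is admissible because $1\le k\le\frac18\ln N$, and it gives $\chi\lesssim\sigma^2/N$. ∎

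### 4.3 Synthesis

The table compares the best ratios $\sigma/\chi$. Except in the entry $3N+O(1)$, constant factors depending on $c$ are omitted.

| Exponent | Independent assets | Arbitrary $V$ |
|---|---|---|
| $1\le c<2$ | $N^{1/c-1/2}$ | $N^{1/c}$ |
| $c=2/3$ | $N^{1/2}$ | $3N+O(1)$ |
| $1/2\le c<1$, $c\ne2/3$ | $N^{1/2}$ | between $N^{1+(1/c-1)/280}$ and $N^{1/c}$ |
| $c<1/2$ | $N^{1/2}$ | between $N^{1.064}$ and $N^{1/c}$ |

In particular, for $q>1$, we have $D_q(N)=O(N)$ if and only if $q\le2$ or $q=3$.

## 5 Conclusion

In the Weibull model with a common exponent $c<2$, a suitable correlation matrix improves the ratio of small to large risks by a factor of order $\sqrt N$ over independence. This is the whole gain when $c\ge1$ or $c=2/3$. For every other exponent a further power of $N$ is available. The weak effect of correlations on the kurtosis of currency pairs is therefore no guide to the extreme tails of large portfolios.

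Several questions remain open.

- We have not found the exact growth exponent of $D_q(N)$ for $q>2$, $q\ne3$.
- Theorem 5 does not cover $q>2$ other than odd integers, nor volatilities below $1/\ln N$ when $q\ge5$.
- The tail scale is an asymptotic measure, and our examples place no bound on the condition number of $V$. They mark the limits of the model. We have not determined how much of the gain survives at a fixed confidence level, or for well-conditioned $V$.

## APPENDIX A: Two families of vectors built from a finite geometry

Let $p,r,d$ be as in the Proposition, and let $\Omega=\Lambda^2\mathbb F_p^r$. We identify $v\wedge\tilde v$ with the alternating matrix $v\tilde v'-\tilde vv'$. Since $p$ is a power of 2, the characters of the additive group $\Omega$ take the values $\pm1$.

Let $\Gamma$ be the set of nonzero elements $v\wedge\tilde v$, and put $n=|\Gamma|$. Each $\gamma\in\Gamma$ determines a plane, the span of $v$ and $\tilde v$. For a one-dimensional subspace $\ell$, put $W_\ell=\ell\wedge\mathbb F_p^r$. This is a subgroup with $d$ elements. Its nonzero elements are the $\gamma\in\Gamma$ whose plane contains $\ell$. Thus each $\gamma$ lies in exactly $p+1$ of these subgroups, and two different subgroups have $p$ elements in common.

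The index $a$ runs over the pairs $(\ell,\xi)$, where $\xi$ is a character of $W_\ell$. Let $M$ be the number of pairs. There are between $d$ and $2d$ subspaces $\ell$, and double counting gives $n(p+1)=(M/d)(d-1)$. Hence

$$d^2\le M\le2d^2,\qquad d\le n\le M/p. \tag{11}$$

Define $u_a\in\mathbb R^\Gamma$ by $u_a(\gamma)=d^{-1/2}\xi(\gamma)$ for $\gamma\in W_\ell$, and $u_a(\gamma)=0$ otherwise. Orthogonality of characters gives $|u_a|^2=1-1/d$ and

$$|\langle u_a,u_{a'}\rangle-\delta_{aa'}|\le p/d,\qquad \sum_a\langle u_a,y\rangle^2=(p+1)|y|^2. \tag{12}$$

Let $\theta$ be a uniformly random character of $\Omega$, and define $b\in\mathbb R^\Gamma$ by $b(\gamma)=d^{-1/2}\theta(\gamma)$. Let $I_a$ be the indicator of the event that $\theta$ agrees with $\xi$ on $W_\ell$. Then

$$|b|^2=n/d,\qquad d\,{\rm E}\langle b,y\rangle^2=|y|^2,\qquad \langle b,u_a\rangle=I_a-1/d, \tag{13}$$

$${\rm E}I_a=1/d,\qquad {\rm E}I_aI_{a'}\le p/d^2\quad(a\ne a'). \tag{14}$$

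For the last bound, the two events are disjoint if $\ell=\ell'$. Otherwise they determine $\theta$ on $W_\ell+W_{\ell'}$, which has $d^2/p$ elements.

The next inequality shows that $\langle b,z\rangle$ is rarely large unless $z$ is correlated with some $u_a$.

**Lemma A.** *For all $z\in\mathbb R^\Gamma$,*

$$d\,{\rm E}\langle b,z\rangle^4\le2(p+1)\sum_a\langle u_a,z\rangle^4+3p^6|z|^4/d .$$

*Proof.* For $\omega\in\Omega$, let $C(\omega)=\sum_{\gamma+\gamma'=\omega}z_\gamma z_{\gamma'}$, the sum being over ordered pairs in $\Gamma$. Let $C_\ell(\omega)$ be the same sum restricted to $\gamma,\gamma'\in W_\ell$. By orthogonality,

$$d^2\,{\rm E}\langle b,z\rangle^4=\sum_\omega C(\omega)^2,\qquad d\sum_a\langle u_a,z\rangle^4=\sum_\ell\sum_\omega C_\ell(\omega)^2 .$$

We have $C(0)=|z|^2$. For $\omega\ne0$, write $C(\omega)=\sum_\ell C_\ell(\omega)+\Delta(\omega)$. The coefficient of a pair $(\gamma,\gamma')$ in $\Delta(\omega)$ depends on their two planes.

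- If the planes meet in a line, the coefficient is $0$.
- If they coincide, it is $-p$. Then $\omega$ has rank 2 and $\gamma$ is a multiple of $\omega$, so there are at most $p$ such pairs.
- If they meet only in $0$, it is $1$. Then $\omega$ has rank 4, and its column space is the sum of the planes. The exterior square of this space contains $\gamma$, so there are at most $p^6$ such pairs.

The last two cases cannot occur for the same $\omega$. By the Cauchy–Schwarz inequality, $\Delta(\omega)^2\le p^6\sum_{\gamma+\gamma'=\omega}z_\gamma^2z_{\gamma'}^2$. Also, at most $p+1$ of the numbers $C_\ell(\omega)$ are nonzero. Therefore

$$\sum_\omega C(\omega)^2\le|z|^4+2(p+1)\sum_{\ell,\omega}C_\ell(\omega)^2+2p^6|z|^4 .$$

Dividing by $d$ proves the lemma. ∎

## APPENDIX B: Cancellation by the averaged hedge

Put

$$F(y)=\sum_a\psi(\langle u_a,y\rangle),\qquad \bar G(y)=d\,{\rm E}\,\psi(\langle b,y\rangle).$$

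We shall use two consequences of (5):

$$|\psi(t)-\psi(t')|\lesssim|t-t'|\,(t^2+t'^2), \tag{15}$$

$$|\psi(t)-\psi(t-\zeta)|\lesssim|\zeta|\min(|t|,1)^3+\zeta^4. \tag{16}$$

**Lemma B.** *If $R\ge1$ and $d\ge p^{15}R^{20}$, then $|F(y)-\bar G(y)|\lesssim1/p$ for all $|y|\le R$.*

*Proof.* Put $\tau=p^{-3}R^{-4}$, so that $1/d\le\tau^5$.

*Decomposition of $y$.* We use a greedy procedure in the manner of Mallat and Zhang [1993]. Start with $z=y$. As long as some $|\langle u_a,z\rangle|$ exceeds $\tau$, subtract $\tau\,{\rm sign}(\langle u_a,z\rangle)\,u_a$ from $z$. Each step lowers $|z|^2$ by at least $\tau^2$. We end with

$$y=\sum_{a\in{\cal A}}\alpha_au_a+z,$$

where

$$|{\cal A}|\le R^2/\tau^2,\qquad \sum_a|\alpha_a|\le R^2/\tau,\qquad |z|\le R,\qquad \max_a|\langle u_a,z\rangle|\le\tau .$$

Set $\alpha_a=0$ outside ${\cal A}$. We show that both $F(y)$ and $\bar G(y)$ are within $O(1/p)$ of $\Psi=\sum_a\psi(\alpha_a)$.

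*Comparison with $F$.* By (12), for every $a$,

$$|\langle u_a,y\rangle-\alpha_a|\le\tau+pR^2/(\tau d)\le2\tau .$$

It follows that $\sum_a\alpha_a^2\le2(p+1)R^2+8\tau^2|{\cal A}|\lesssim pR^2$. By (15) and (12),

$$|F(y)-\Psi|\lesssim\tau pR^2\le1/p .$$

*Comparison with $\bar G$.* Let $X=\sum_{a\in{\cal A}}\alpha_aI_a$ and $\nu=\sum_{a\in{\cal A}}I_a$. The difference $\psi(X)-\sum_a\psi(\alpha_a)I_a$ vanishes when $\nu\le1$. Since $\psi$ is bounded, its modulus is always $\lesssim\nu(\nu-1)$. By (14),

$$|d\,{\rm E}\psi(X)-\Psi|\lesssim|{\cal A}|^2p/d\le pR^4\tau\le1/p .$$

Next, put $t=\langle b,y\rangle$. By (13), $t=X+\zeta$ with $\zeta=\langle b,z\rangle-d^{-1}\sum_a\alpha_a$. By (12), $\sum_a\langle u_a,z\rangle^4\le\tau^2(p+1)R^2$. Lemma A therefore gives

$$\kappa:=d\,{\rm E}\zeta^4\lesssim p^2\tau^2R^2+p^6R^4\tau^5+R^8\tau^{11}\lesssim p^{-4}R^{-6}.$$

Moreover $d\,{\rm E}\min(|t|,1)^4\le d\,{\rm E}t^2\le R^2$. By (16) and Hölder's inequality,

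$$d\,{\rm E}|\psi(t)-\psi(X)|\lesssim\kappa^{1/4}R^{3/2}+\kappa\lesssim1/p .$$

Together these estimates give $|\bar G(y)-\Psi|\lesssim1/p$. ∎

## APPENDIX C: Sampling of the hedge and proof of the Proposition

The average $\bar G$ involves too many assets, so we replace it by a sample. The method follows Bourgain, Lindenstrauss and Milman [1989] and Rudelson [1999]. We need two published results.

- *Matrix Chernoff bound* [Tropp, 2015, Theorem 5.1.1]. If $\Sigma$ is a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\lambda$, then ${\rm E}\|\Sigma\|\le(e-1)\|{\rm E}\Sigma\|+\lambda\ln n$.
- *Dual Sudakov inequality* of Pajor and Tomczak-Jaegermann [Ledoux and Talagrand, 1991, Section 3.3]. For a seminorm $\|\cdot\|_*$ on $\mathbb R^n$, the Euclidean ball of radius $\rho$ contains an $\eta$-net ${\cal N}$ for $\|\cdot\|_*$ with $\ln|{\cal N}|\le K(\rho\,{\rm E}\|Z\|_*/\eta)^2$, where $K$ is an absolute constant.

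Let $b_1,\dots,b_M$ be independent copies of $b$, and put

$$G(y)=\frac dM\sum_k\psi(\langle b_k,y\rangle),\qquad \Sigma=\frac dM\sum_kb_kb_k' .$$

Since $r$ depends only on $q$, we have $\ln(2M)\lesssim\ln p$. By (11) and (13), ${\rm E}\Sigma=I$, and each summand of $\Sigma$ has norm $n/M\le1/p$. Hence ${\rm E}\|\Sigma\|\lesssim1$.

Fix $\rho\ge1$. Symmetrization with independent random signs $\epsilon_k$ gives

$${\rm E}\sup_{|y|\le\rho}|G-\bar G|\le2\,{\rm E}\sup_{|y|\le\rho}|G_\epsilon|,\qquad G_\epsilon(y)=\frac dM\sum_k\epsilon_k\psi(\langle b_k,y\rangle).$$

Condition on the $b_k$, and take $\|y\|_*=\max_k|\langle b_k,y\rangle|$ and $\eta=p^{-1/4}$. Then $({\rm E}\|Z\|_*)^2\le2(n/d)\ln(2M)$. Since $n\ge d$, the net satisfies

$$\ln(2|{\cal N}|)\lesssim\frac{\rho^2\,n\ln p}{d\,\eta^2}.$$

By (15), moving $y$ to its net point changes $G_\epsilon$ by $\lesssim\eta\rho^2\|\Sigma\|$. At a net point, $G_\epsilon$ is a Rademacher sum of variance $\lesssim(d/M)\rho^2\|\Sigma\|$, because $\psi(t)^2\lesssim t^2$. The maximal inequality for subgaussian variables and $n/M\le1/p$ give

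$${\rm E}_\epsilon\sup_{|y|\le\rho}|G_\epsilon|\lesssim\eta\rho^2\|\Sigma\|+\frac{\rho^2}{\eta}\Big(\frac{\|\Sigma\|\ln p}{p}\Big)^{1/2}.$$

Averaging over the $b_k$, we obtain

$${\rm E}\sup_{|y|\le\rho}|G-\bar G|\lesssim\rho^2p^{-1/4}(\ln p)^{1/2}. \tag{17}$$

Now set $R=p^{6/(5(q-2))}$. Apply (17) to the $O(\ln p)$ radii $\rho=1,2,4,\dots$ that do not exceed $2R$. This gives

$${\rm E}\sup_{|y|\le R}\frac{|G(y)-\bar G(y)|}{1+|y|^2}\lesssim p^{-1/4}(\ln p)^{3/2}\lesssim p^{-1/5}.$$

By Markov's inequality, we can fix a sample for which this supremum is $\lesssim p^{-1/5}$ and also $\|\Sigma\|\lesssim1$.

The function (7) is $H=F-G$. The choice of $r$ ensures that $d\ge p^{15}R^{20}$. So for $|y|\le R$, Lemma B gives

$$|H(y)|\lesssim p^{-1/5}(1+|y|^2).$$

For $|y|>R$, we use $|\psi(t)|\lesssim t^2$ and (12):

$$|H(y)|\lesssim(p+1+\|\Sigma\|)\,|y|^2\lesssim pR^{2-q}|y|^q=p^{-1/5}|y|^q .$$

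This proves the Proposition. ∎

## APPENDIX D: Derivation of the quartic forms of eq. (8)

We use Kronecker powers of a quartic version of the tensor of Coppersmith and Winograd [1990]. Derksen [2016] observed that tensors from fast matrix multiplication can violate inequalities between rank and norms that hold for matrices.

Let $T$ be the symmetric tensor of order four on $\mathbb R\oplus\mathbb R^{30}$ whose form is $6x_0^2|t|^2$. Its entries are 1 at the arrangements of $(0,0,i,i)$, $1\le i\le30$, and 0 elsewhere. By the theorem quoted in Section 3.2, its multilinear norm is $\|T\|=3/2$. Its double trace is $\sum_{i,j}T_{iijj}=60$.

Identify $\mathbb R^{30}$ isometrically with the hyperplane $\sum_it_i=0$ of $\mathbb R^{31}$. Then

$$\epsilon^{-2}\Big[\sum_{i=1}^{31}(x_0+\epsilon t_i)^4-31x_0^4\Big]\longrightarrow6x_0^2|t|^2 .$$

Thus $T$ is a limit of combinations of 32 fourth powers. The Kronecker product of $v^{\otimes4}$ and $\tilde v^{\otimes4}$ is $(v\otimes\tilde v)^{\otimes4}$. So the $k$-th Kronecker power $T_k$ is a limit of combinations of $32^k$ fourth powers. Let $P_k$ be its quartic form.

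The double trace is multiplicative, so Wick's formula gives ${\rm E}P_k(Z)=3\cdot60^k$.

For the norm we use the nonnegativity of the entries, as in Zhu, Chen and Hayashi [2010]. Split four unit vectors into 31 blocks each, according to the first tensor factor. Then

$$|T_k(x,y,z,w)|\le\|T_{k-1}\|\sum_{i,j,l,m}T_{ijlm}\,|x_i||y_j||z_l||w_m|\le\|T_{k-1}\|\,\|T\| .$$

Hence $\|T_k\|\le(3/2)^k$, which proves (8). ∎

## APPENDIX E: Construction of the portfolios of eq. (10)

Let $m=4k$, let $e=m^{-1/2}(1,\dots,1)\in\mathbb R^m$, and let ${\cal H}=e^\perp$. Take $y\in{\cal H}$ and $x\in\Lambda^k{\cal H}$. The latter space has dimension $n=\binom{m-1}k\le16^k$.

For $A\subset\{1,\dots,m\}$, write $y(A)=\sum_{i\in A}y_i$. A subscript $A$ denotes a coordinate in the standard orthonormal basis of $\Lambda\mathbb R^m$. Define

$$Q(x,y)=\sum_{|A|=k+1}(e\wedge x)_A^2\;y(A)^2-\sum_{|A|=k}x_A^2\;y(A)^2 . \tag{18}$$

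*The maximum of $Q$.* Let $U$ be the self-adjoint operator that multiplies coordinate $A$ by $y(A)$. Then $Q=|U(e\wedge x)|^2-|Ux|^2$. The operator $U$ is a derivation of the exterior algebra, and $Ue=y/\sqrt m$.

Write $Ux=\alpha+e\wedge\beta$, with $\alpha,\beta\in\Lambda{\cal H}$. Then $U(e\wedge x)=y\wedge x/\sqrt m+e\wedge\alpha$. Both decompositions are orthogonal, so

$$Q=|y\wedge x|^2/m-|\beta|^2 .$$

Moreover,

$$|\beta|^2=\langle Ux,e\wedge\beta\rangle=\langle x,U(e\wedge\beta)\rangle=\langle x,y\wedge\beta\rangle/\sqrt m\le|x||y||\beta|/\sqrt m .$$

Thus $Q$ is a difference of two numbers in $[0,|x|^2|y|^2/m]$, and

$$|Q(x,y)|\le|x|^2|y|^2/m. \tag{19}$$

*The mean of $Q$.* For independent standard Gaussian $x$ and $y$, we have ${\rm E}\,y(A)^2=|A|(1-|A|/m)$ and ${\rm E}|e\wedge x|^2={\rm E}|x|^2=n$. Hence

$${\rm E}Q=n\Big(1-\frac{2k+1}m\Big)\ge\frac n4. \tag{20}$$

*The number of assets.* The sum (18) has $\binom{m+1}{k+1}\le6n$ terms. Let $q\ge5$ be odd. After multiplication by $s^{q-4}$, each term is $\pm m$ times a product of $q$ linear forms $\lambda_i$ of norm at most 1. The polarization identity

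$$\lambda_1\cdots\lambda_q=\frac1{2^q\,q!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\,(\epsilon_1\lambda_1+\dots+\epsilon_q\lambda_q)^q$$

writes this term as an element of ${\cal F}_{2^q}$ with $L\lesssim m$.

Finally, put $J=\lfloor(N-2)/(6\cdot2^qn)\rfloor$. Since $n\le\sqrt N$, we have $Jn\asymp N$ for $N\ge N_0(q)$. With $J$ separate copies $x^{(j)}$ of the variable $x$, set

$$f=s^{q-4}\sum_{j=1}^JQ(x^{(j)},y)\in{\cal F}_{N-2}.$$

Then $L\lesssim mJn\lesssim kN$. By (20), $\sigma(f)\ge Jn/4\gtrsim N$. By (19), $\chi(f)\le1/m$. This proves (10). ∎

## REFERENCES

S. Banach, Über homogene Polynome in $(L^2)$, Studia Math. 7, 36–44 (1938).

J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math. 162, 73–141 (1989).

D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9, 251–280 (1990).

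H. Derksen, On the nuclear norm and the singular value decomposition of tensors, Found. Comput. Math. 16, 779–811 (2016).

H. Eisenmann and A. Uschmajew, Maximum relative distance between real rank-two and rank-one tensors, arXiv:2111.12611 (2021).

E. Hashorva, D. Korshunov and V.I. Piterbarg, Asymptotic expansion of Gaussian chaos via probabilistic approach, arXiv:1307.5857 (2013).

O.D. Kellogg, On bounded polynomials in several variables, Math. Z. 27, 55–64 (1928).

M. Ledoux and M. Talagrand, Probability in Banach spaces (Springer, Berlin, 1991).

Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew, On orthogonal tensors and best rank-one approximation ratio, SIAM J. Matrix Anal. Appl. 39, 400–425 (2018).

Y. Malevergne and D. Sornette, VaR-efficient portfolios for a class of super- and sub-exponentially decaying assets return distributions, arXiv:physics/0301009 (2003).

S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41, 3397–3415 (1993).

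M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164, 60–72 (1999).

D. Sornette, P. Simonetti and J.V. Andersen, "Nonlinear" covariance matrix and portfolio theory for non-Gaussian multivariate distributions, arXiv:cond-mat/9903203 (1999).

V.G. Tkachev, Hsiang cubics as spherical Chebyshev polynomials: equioscillation and idempotent quadrature, arXiv:2610.13532 (2026).

J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8, 1–230 (2015).

J. Vybíral, A variant of Schur's product theorem and its applications, arXiv:1909.11726 (2019).

H. Zhu, L. Chen and M. Hayashi, Additivity and non-additivity of multipartite entanglement measures, New J. Phys. 12, 083002 (2010).
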